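\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.6cm,right=2.6cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\St}{\mathcal{S}_{N,r}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\mathrm{d}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

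\title[Recovery of all spikes at every rank and from every initialization]{Recovery of all spikes at every rank and from every initialization in noisy tensor estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q87, 62F30, 60H30}
\keywords{Multi-spiked tensor PCA, Extensive rank, Langevin dynamics, Energy barriers}

\begin{abstract}
We consider maximum likelihood estimation of $r$ orthogonal spikes in $\R^N$ from $M$ noisy observations of a tensor of even order $p\ge4$. Gradient flow is known to find all the spikes when $r$ is fixed, the initialization is random, and $M\gg N^{p-1}$. We show that adding a Brownian term of vanishing intensity lifts all three restrictions. At any fixed temperature, Langevin dynamics recovers all the spikes, up to signs and a permutation, in polynomial time as soon as $M\gtrsim(N/\log N)^{p-2}$. This holds for every rank $1\le r\le N$ and from every initial point. When $r\le\alpha N$ with $\alpha<1$, this sample size is also necessary, including the power of the logarithm. The reason is geometric: every local minimum of the energy that misses a spike can be left over a barrier of height $O(NM^{-1/(p-2)})$, and this height governs the worst-case recovery time.
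\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gradient methods often succeed on random landscapes that have a vast number of uninformative critical points. The spiked tensor model of Richard and Montanari~\cite{RM} is a standard setting in which to ask why. In three papers, Ben Arous, Gerbelot, and Piccolo analyzed its version with $r$ spikes under gradient flow~\cite{GF}, Langevin dynamics~\cite{LD}, and online stochastic gradient descent (SGD)~\cite{SGD}. They follow the $r^2$ correlations between the estimators and the spikes from a random start, and they find that the spikes are recovered one at a time, in an order given by a greedy rule.

That analysis needs the rank to be fixed, so that the correlations form a small system. It also needs the initial point to be independent of the data. For the two dynamics that reuse the data, the benefit of this independence is lost after the first spike, and the sample size rises from about $N^{p-2}$ to $N^{p-1}$. It is natural to ask whether recovery depends on these favorable circumstances or is a property of the whole landscape.

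For even $p$ we prove that it is a property of the whole landscape. Near $N^{p-2}$ samples all traps become shallow, and this remains true when the number of spikes is as large as the dimension. Our proof does not follow any trajectory.

\subsection{Model}

Fix an even integer $p\ge4$ and a constant $\bar\lambda\ge1$. Let $N\ge3$ and $1\le r\le N$, where $r$ may depend on $N$. The spikes $\bv_1,\dots,\bv_r\in\R^N$ are orthonormal, and the signal-to-noise ratios (SNRs) satisfy $\bar\lambda\ge\lambda_1\ge\dots\ge\lambda_r\ge1/\bar\lambda$. We observe
\[
\boldsymbol Y^\ell=\sqrt N\sum_{i=1}^r\lambda_i\bv_i^{\otimes p}+\boldsymbol W^\ell,\qquad 1\le\ell\le M,
\]
where all entries of the tensors $\boldsymbol W^\ell$ are independent standard Gaussians. The estimator ranges over the Stiefel manifold
\[
\St=\{\X=[\x_1,\dots,\x_r]\in\R^{N\times r}\colon\X^\top\X=\boldsymbol I_r\},
\]
with the metric induced by the Frobenius norm and the uniform measure $\mu$. Multiplying all vectors by $\sqrt N$ gives the conventions of~\cite{GF,LD}. The maximum likelihood estimator minimizes
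\[
\mathcal R(\X)=-\frac{\sqrt N}{M}\sum_{\ell=1}^M\sum_{j=1}^r\lambda_j\langle\boldsymbol Y^\ell,\x_j^{\otimes p}\rangle,
\]
and we call $H=\sqrt M\,\mathcal R$ the energy. The correlations are $m_{ij}=\langle\bv_i,\x_j\rangle$. For $\varepsilon\in(0,\frac12)$, the set of points that recover all the spikes is
\[
\cG(\varepsilon)=\{\X\in\St\colon\text{there is }\sigma\in S_r\text{ with }m_{\sigma(j)j}^2\ge1-\varepsilon\text{ for all }j\}.
\]

\subsection{Gradient flow and Langevin dynamics}

Langevin dynamics at inverse temperature $\beta\in(0,\infty)$ is the diffusion $(\X_t)_{t\ge0}$ on $\St$ with generator
\[
L=\frac1N\big(\Delta-\beta\langle\nabla H,\nabla\,\cdot\,\rangle\big).
\]
The factor $1/N$ gives the time scale of~\cite{LD}. After a linear change of time, this process solves
\[
\dd\X_t=-\nabla\mathcal R(\X_t)\,\dd t+\Big(\frac{2}{\beta\sqrt M}\Big)^{1/2}\dd\boldsymbol B_t ,
\]
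where $\boldsymbol B$ is Brownian motion on $\St$. It is thus the gradient flow of~\cite{GF} with a perturbation whose intensity vanishes as $M\to\infty$. We write $\mathbb P$ for the law of the data and $\Q_{\X_0}$ for the law, given the data, of the process with generator $L$ started at $\X_0$. The initial point may depend on the data and on the spikes.

\subsection{Main results}

\begin{thm}[Recovery at every rank]\label{thm1}
Fix $\beta,\theta>0$ and $\varepsilon\in(0,\frac12)$. There is a constant $C$ such that the following holds for all large $N$ and all $1\le r\le N$. If
\[
M\ge\theta\,(N/\log N)^{p-2},
\]
then with $\mathbb P$-probability at least $1-e^{-N}$,
\[
\inf_{\X_0\in\St}\ \inf_{t\ge MN^C}\ \Q_{\X_0}\big(\X_t\in\cG(\varepsilon)\big)\ge1-\frac1N .
\]
\end{thm}

No separation of the SNRs is assumed. Theorem~\ref{thm1} is one point of a trade-off between samples and time. Let $T_{\rm rec}$ be the infimum of the times $T$ such that $\Q_{\X_0}(\X_t\in\cG(\varepsilon))\ge1-1/N$ for all $\X_0$ and all $t\ge T$, and set
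\[
B=N\,M^{-\frac1{p-2}} .
\]

\begin{thm}[Worst-case recovery time]\label{thm2}
Fix $\varepsilon\in(0,\frac12)$, $\beta_0>0$, and $\alpha\in(0,1)$. There are $c,C>0$ such that the following holds for all large $N$.
\begin{itemize}
\item[(a)] If $\beta\ge\beta_0$, $r\le N$, and $M\ge Cr^{\frac{20}{21}(p-2)}$, then with $\mathbb P$-probability at least $1-e^{-N}$,
\[
T_{\rm rec}\le\beta^2MN^C\exp(C\beta B).
\]
\item[(b)] If $\beta=\beta_0$, $r\le\alpha N$, and $B\ge C\log N$, then with $\mathbb P$-probability at least $1-e^{-cB}$,
\[
T_{\rm rec}\ge\exp(cB).
\]
\end{itemize}
\end{thm}

Suppose that $\beta$ is fixed, $r\le\alpha N$, and $M$ is at most polynomial in $N$. Then $T_{\rm rec}$ is polynomial with high probability \emph{if and only if} $M\gtrsim(N/\log N)^{p-2}$. Below this threshold, $\log T_{\rm rec}$ is of order $B$ wherever both parts apply. For fixed rank this covers all $M$ down to a large constant. In part (a), $\beta$ may grow with $N$. For instance, with $M=N^{p-1}$ the time is still polynomial for $\beta=N^{1/(p-2)}$.

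The upper bound reflects the following statement, which involves no temperature. It applies in particular to every point at which gradient flow can stop without having found all the spikes.

\begin{thm}[All traps are shallow]\label{thm3}
Fix $\varepsilon\in(0,\frac12)$. There are $c,C>0$ such that, if $M\ge Cr^{\frac{20}{21}(p-2)}$, the following holds with $\mathbb P$-probability at least $1-e^{-N}$. Every $\X\notin\cG(\varepsilon)$ is the starting point of a path of length at most $CM^{-\frac1{2(p-2)}}$ along which $H\le H(\X)+CB$, and at whose end $H\le H(\X)-cB$.
\end{thm}

By concatenating such paths, one reaches $\cG(\varepsilon)$ from any point without exceeding the initial energy by more than $CB$.

\begin{rmk}[Scope]
We do not prove convergence of the unperturbed flow at large rank. For that flow, recovery from every initial point is impossible, since critical points do not move. We do not identify the permutation, which depends on $\X_0$, and we do not optimize the polynomial factor in the time. The lower bound concerns the worst initial point, not a uniform one.
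\end{rmk}

\begin{rmk}[Parity]
Theorem~\ref{thm3} fails for odd $p$, even without noise. Take $r=N$ and SNRs $3,\dots,3,2,1$. Let $(m_{ij})$ be the identity, except for a last $2\times2$ block with rows $(\cos u,\sin u)$ and $(\sin u,-\cos u)$. This block contributes $3\cos^pu+4\sin^pu$ to $\sum\lambda_i\lambda_jm_{ij}^p$, and that function has a nondegenerate maximum in $(\pi,3\pi/2)$. At the resulting critical point, the Hessian in the remaining directions has eigenvalues proportional to $-(S_a+S_b)$. Here $S_a=9$, and $S_b\ge-5$ is an eigenvalue of $(\lambda_i\lambda_jm_{ij}^{p-1})(m_{ij})^\top$. The point is therefore a strict local minimum of the risk, and it misses two spikes.
\end{rmk}

\subsection{Related works}

The closest results are those of~\cite{GF,LD}. For fixed $r$ and a random start, they give the first spike when $M\ge N^{p-2+\eta}$ with $\eta>0$, and all spikes (for even $p$) when $M\gg N^{p-1}$. The paper~\cite{LD} assumes separated SNRs. It asks whether the factor $N^\eta$ can be made polylogarithmic and whether $N^{p-1}$ is needed. Theorem~\ref{thm1} answers both questions for even $p$, for recovery up to a permutation in polynomial time. Online SGD attains the exponent $p-2$ at fixed rank by using a fresh sample at each step~\cite{SGD}. Greedy selection with many directions has been studied in other models, from a random or vanishing initialization~\cite{RNWL,YGG}.

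For one spike, Ben Arous, Gheissari, and Jagannath~\cite{BGJ} identified the exponent $p-2$. They proved recovery above it from regular initial data, and stretched exponential failure below it from a Gibbs initialization. Our lower bound adapts their free energy wells to large rank. Wu and Zhou~\cite{WZ} showed that power iteration from a random start succeeds a polylogarithmic factor below $N^{p-2}$. Low-temperature Markov chains for the sparse model are treated in~\cite{CSZ}. At fixed SNR, the expected number of uninformative local optima is exponential~\cite{BMMN}. Spectral methods~\cite{HSS}, and Langevin dynamics combined with averaging and annealing~\cite{DS}, need only about $N^{(p-2)/2}$ samples. Our results concern the plain dynamics.

Without noise, orthogonal tensor decomposition is a basic example of a strict saddle problem~\cite{GHJY}. For $p=4$, $r=N$, and equal SNRs, our noiseless objective is the $\ell^4$ norm on the orthogonal group~\cite{ZYLWM}, whose local maxima are the subject of~\cite{Jin}. We claim no novelty for that case. Strict saddle arguments do not suffice here, because the Hessian of the signal degenerates at the equator, where the noise can create true local minima.

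The passage from geometry to dynamics uses two known ideas. One is the restricted isoperimetric inequality of Zhang, Liang, and Charikar~\cite{ZLC}. The other is that a reversible process becomes locally stationary long before it mixes~\cite{BCESZ,LMRRW}.

\subsection{Outline of proofs}

Rotate the whole frame $\X$ in the plane spanned by $\x_j$ and $\bv_i$, and parametrize the motion by the correlation $t=m_{ij}$. We call this curve a \emph{meridian}. The other correlations in row $i$ and column $j$ are proportional to $\sqrt{1-t^2}$, and \emph{all remaining correlations are affine in $t$}. Since $p$ is even, these $(r-1)^2$ terms contribute a convex function to the likelihood, however large $r$ is.

Near the equator, a step of length $d$ along a meridian gains $d^p$ from the signal. The noise acts through its slope and its curvature. A worst-case bound on the slope is what leads to $N^{p-1}$ in~\cite{GF}. We avoid that bound, since we may step in whichever direction the slope favors. Only the curvature is left, and it costs $M^{-1/2}d^2$. The two terms balance at $d\approx M^{-1/(2(p-2))}$, which corresponds to a change of order $B$ in $H$.

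At large rank, the main task is to find a meridian on which the curvature really is this small. We argue by contradiction, at a point from which no rotation makes progress. The greedy maximum rule of~\cite{GF}, applied to the current point, shows that each correlation is close to $0$ or to $\pm1$. First-order conditions then decouple the recovered spikes from the rest. Finally, an average over the remaining pairs, with doubly stochastic weights, produces the required meridian.

These paths belong to only $O(r^2)$ families, so they yield an isoperimetric inequality for the Gibbs measure. Applied to the density of $\X_t$, it gives the upper bound. For the lower bound we leave out one spike and use the rotation invariance that results.

\subsection{Overview}

Section~\ref{sec2} states nonasymptotic versions of the results and derives the theorems from them. Section~\ref{sec3} collects facts about planar rotations and about the semigroup. Section~\ref{sec4} contains the main proofs. Appendix~\ref{app} verifies our condition on the noise in the Gaussian case.

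\section{Main results}\label{sec2}

Let $E$ be the symmetrization of $(MN)^{-1/2}\sum_\ell\boldsymbol W^\ell$, viewed as a $p$-linear form. Put
\[
w_{ij}=\lambda_i\lambda_j,\qquad\delta=M^{-1/2},\qquad\tau=\frac{\delta}{\beta N}.
\]
Then $H=-N\sqrt M\,F$, where
\[
F(\X)=\sum_{i,j}w_{ij}m_{ij}^p+\delta h(\X),\qquad h(\X)=\sum_j\lambda_jE(\x_j,\dots,\x_j).
\]
The dynamics is reversible for the probability measure $\pi\propto e^{F/\tau}\mu$. From now on we think of maximizing $F$.

\subsection{Conditions on the noise}

\begin{defn}
The form $E$ is \emph{$\Gamma$-regular} if $|E(\bu_1,\dots,\bu_p)|\le\Gamma$ for all unit vectors $\bu_1,\dots,\bu_p$, and
\begin{equation}\label{eq:coh}
\sum_{k=1}^rE(\bv_i,\bv_k,\dots,\bv_k)^2\le\Gamma^2\quad\text{for all }i\le r .
\end{equation}
\end{defn}

\begin{lem}\label{lem:reg}
There is $\Gamma=\Gamma(p)$ such that $E$ is $\Gamma$-regular with $\mathbb P$-probability at least $1-e^{-N}$.
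\end{lem}

The proof is in Appendix~\ref{app}. Our upper bounds use no other property of the noise.

\subsection{Main results in nonasymptotic form}

\begin{prop}[Recovery of all spikes]\label{prop:up}
There are $c_0,d_0\in(0,\frac14)$ and $C_0>0$, depending only on $p,\bar\lambda,\Gamma$, with the following property. Let $E$ be $\Gamma$-regular, $0<d\le d_0$, and $r\le d^{-2.1}$.
\begin{itemize}
\item[(a)] If $\delta\le c_0d^{p-2}$, every $\X\notin\cG(\sqrt d)$ is the starting point of a path of length at most $2d$ along which $F\ge F(\X)-C_0d^p$, and at whose end $F\ge F(\X)+c_0d^p$.
\item[(b)] If $\delta+N\tau\le c_0d^{p-2}$, then for all $\X_0$ and all $t\ge4N$,
\[
\Q_{\X_0}\big(\X_t\notin\cG(\sqrt d)\big)\le6r^2e^{-c_0d^p/\tau}+\frac{C_0r^4}{\tau}\sqrt{\frac Nt}\;e^{C_0d^p/\tau}.
\]
\end{itemize}
\end{prop}

\begin{prop}[Slow recovery of the last spike]\label{prop:low}
Fix $\beta>0$ and $\alpha\in(0,1)$. There are $c,C>0$ such that the following holds if $N\ge C$, $r\le\alpha N$, and $B\ge C\log N$. With $\mathbb P$-probability at least $1-e^{-cB}$, there is $\X_0$ such that
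\[
\Q_{\X_0}\Big(\max_j|m_{rj}(\X_t)|<\tfrac12M^{-\frac1{2(p-2)}}\text{ for all }t\le e^{cB}\Big)\ge1-e^{-cB}.
\]
\end{prop}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm1}, \ref{thm2}, and~\ref{thm3}}]
Theorem~\ref{thm2}(b) follows at once from Proposition~\ref{prop:low}. For the other statements we work on the event of Lemma~\ref{lem:reg}.

For Theorem~\ref{thm3}, define $d$ by $c_0d^{p-2}=\delta$. The hypothesis on $M$, with $C$ large, gives $r\le d^{-2.1}$ and $d\le\min(d_0,\varepsilon^2)$. Since $N\sqrt Md^p$ is a constant multiple of $B$, Proposition~\ref{prop:up}(a) gives the claim.

For Theorem~\ref{thm2}(a), take $d=\max(d_1,d_2)$, where
\[
c_0d_1^{p-2}=(1+1/\beta_0)\delta,\qquad c_0d_2^p=4\tau\log N .
\]
Then $\delta+N\tau\le c_0d^{p-2}$. If $d=d_1$, the conditions $r\le d^{-2.1}$ and $d\le\min(d_0,\varepsilon^2)$ hold as before. Otherwise $d^2\le d_2^p/d_1^{p-2}\le C\log N/N$, and they hold for large $N$. In both cases
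\[
\frac4{c_0}\log N\le\frac{d^p}\tau\le C\beta B+C\log N .
\]
Since $\tau^{-2}=\beta^2MN^2$, the bound in Proposition~\ref{prop:up}(b) is at most $1/N$ once $t\ge\beta^2MN^{C}e^{C\beta B}$, for a larger $C$.

Finally, the hypothesis of Theorem~\ref{thm1} implies that of Theorem~\ref{thm2}(a) for large $N$, and it gives $B=O(\log N)$.
\end{proof}

\section{Preliminary results}\label{sec3}

Until Subsection~\ref{sub:low}, $E$ is a deterministic $\Gamma$-regular form, and $c,C$ denote positive constants that depend only on $p,\bar\lambda,\Gamma$. We write $|\cdot|$ for the Euclidean and Frobenius norms, and we set
\[
a_{ij}=w_{ij}m_{ij}^{p-2}\ge0,\qquad G_{ij}=w_{ij}m_{ij}^{p-1}.
\]
The matrix $(m_{ij})$ has operator norm at most $1$. Let $\bg_l=p\lambda_lE(\,\cdot\,,\x_l,\dots,\x_l)$ be the Euclidean gradient of $h$ in $\x_l$, and let
\[
g_{il}=\langle\bv_i,\bg_l\rangle,\qquad\gamma_i=1+\Big(\sum_lg_{il}^2\Big)^{1/2}.
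\]
The vector $\bg_l$ is a $C$-Lipschitz function of $\x_l$, and $|\bg_l|\le C$. Hence
\begin{equation}\label{eq:gamma}
\sum_i\gamma_i^2\le Cr .
\end{equation}

\subsection{Planar rotations}

We use three types of flows $\Phi_u$ on $\St$. For $i\ne k$, the \emph{row rotation} is $\Phi_u\X=\exp(u(\bv_k\bv_i^\top-\bv_i\bv_k^\top))\X$. For $j\ne l$, the \emph{column rotation} is $\Phi_u\X=\X\exp(u(\boldsymbol e_j\boldsymbol e_l^\top-\boldsymbol e_l\boldsymbol e_j^\top))$. Both preserve $\mu$ and have speed at most $\sqrt2$.

The third type is the \emph{meridian} of a pair $(i,j)$, defined when $m=m_{ij}(\X)\in(-1,1)$. For $t\in(-1,1)$ put
\[
s(t)=\sqrt{1-t^2},\qquad\y=\frac{\x_j-m\bv_i}{s(m)},\qquad\x(t)=t\bv_i+s(t)\y,\qquad\z(t)=s(t)\bv_i-t\y .
\]
Take the rotation of the plane $\operatorname{span}(\bv_i,\y)$ that maps $\x(m)=\x_j$ to $\x(t)$, apply it to every column of $\X$, and call the result $\X(t)$. We set $\Phi_u\X=\X(m+u)$.

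For $l\ne j$, let $b_l=\langle\x_l,\z(m)\rangle$, so that $\sum_{l\ne j}b_l^2\le1$. Since $\bv_i=m\x_j+s(m)\z(m)$, we have $b_l=m_{il}/s(m)$. The columns of $\X(t)$ are
\begin{equation}\label{eq:cols}
\x_j(t)=\x(t),\qquad\x_l(t)=\x_l+b_l\big(\z(t)-\z(m)\big).
\end{equation}
Differentiation gives
\begin{equation}\label{eq:der}
|\x'|=|\z'|=s(t)^{-1},\qquad\x''=-s(t)^{-3}\y,\qquad\z''=-s(t)^{-3}\bv_i .
\end{equation}
In particular, the meridian has speed at most $\sqrt2/s(t)$.

Given a parameter $\nu\ge0$, we define the \emph{profile} of a flow at $\X$ by
\[
\phi_{\X}(u)=\begin{cases}F(\Phi_u\X)&\text{for row and column rotations},\\ F(\Phi_u\X)+\nu\log s(m+u)&\text{for meridians}.\end{cases}
\]

\begin{lem}[Change of variables]\label{lem:cv}
Let $\nu=(N-3)\tau$. If $\Phi_u$ is defined on a Borel set $A$ and $\psi\ge0$, then
\[
\int_A\psi(\Phi_u\X)\,e^{(\phi_{\X}(u)-\phi_{\X}(0))/\tau}\,\dd\pi(\X)=\int_{\Phi_uA}\psi\,\dd\pi .
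\]
\end{lem}

\begin{proof}
For rotations this follows from the invariance of $\mu$. For a meridian, use the coordinates $(m,\X(0))$, in which $\Phi_u$ translates $m$. Under $\mu$, the variables $m$ and $\y$ are independent, and $m$ has density proportional to $s(m)^{N-3}$. Given $(m,\y)$, the other columns form a uniform frame in $\x_j^\perp$, and the rotation maps it to a uniform frame in $\y^\perp$. Thus $\X(0)$ is independent of $m$. In these coordinates $\pi$ has density proportional to $e^{F/\tau}s(m)^{N-3}$ with respect to a measure that is invariant under translations of $m$.
\end{proof}

\begin{lem}[Curvature of the profiles]\label{lem:curv}
For row and column rotations, $|\phi_{\X}''|\le C(1+\delta\sqrt r)$. For the meridian of $(i,j)$, with $t=m+u$,
\begin{equation}\label{eq:key}
\phi_{\X}''(u)\ge p(p-1)w_{ij}t^{p-2}-pD_{ij}\frac{s(t)^{p-2}}{s(m)^p}-\frac{\delta(C+n_{ij})}{s(t)^3}-\frac{2\nu}{s(t)^4}.
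\end{equation}
Here, with all quantities evaluated at $\X$,
\[
D_{ij}=\sum_{l\ne j}w_{il}m_{il}^p+\sum_{k\ne i}w_{kj}m_{kj}^p,\qquad n_{ij}=\sum_{l\ne j}|b_lg_{il}|\le\gamma_i .
\]
\end{lem}

\begin{proof}
A rotation changes only two rows or two columns of $(m_{kl})$, each of norm at most $1$. So the signal has second derivative $O(1)$. The first two derivatives of $\Phi_u\X$ have norm at most $\sqrt2$, so $h$ has second derivative $O(\sqrt r)$.

For the meridian, let $y_k=\langle\y,\bv_k\rangle=m_{kj}/s(m)$ for $k\neq i$. By~\eqref{eq:cols}, for $k\ne i$ and $l\ne j$,
\[
m_{ij}(t)=t,\qquad m_{il}(t)=b_ls(t),\qquad m_{kj}(t)=y_ks(t),\qquad m_{kl}(t)=m_{kl}-y_kb_l(t-m).
\]
As $p$ is even, the signal is the sum of $w_{ij}t^p+D_{ij}s(t)^p/s(m)^p$ and a convex function of $t$. Since $(s^p)''\ge-ps^{p-2}$, this gives the first two terms of~\eqref{eq:key}. By~\eqref{eq:der},
\[
\frac{\dd^2}{\dd t^2}h(\X(t))\ge-\frac C{s(t)^2}-\frac1{s(t)^3}\Big(\langle\bg_j(t),\y\rangle+\sum_{l\ne j}b_l\langle\bg_l(t),\bv_i\rangle\Big).
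\]
We have $|\bg_l(t)-\bg_l|\le C|b_l|$ and $\sum b_l^2\le1$, so the bracket is at most $C+n_{ij}$. Finally, $(\log s)''\ge-2s^{-4}$.
\end{proof}

We will also use the following fact twice. A nonnegative square matrix whose row and column sums are at most $1$ is bounded above, entrywise, by a doubly stochastic matrix. Indeed, the row deficits $\alpha_i$ and the column deficits $\alpha'_j$ have the same total $\Sigma$. If $\Sigma>0$, add $\alpha_i\alpha_j'/\Sigma$ to each entry.

\subsection{Regularity of the law of the process}

Let $P_t$ be the semigroup generated by $\mathcal L=NL=\Delta+\tau^{-1}\langle\nabla F,\nabla\cdot\rangle$. We need two classical results.
\begin{itemize}
\item[(W)] (Wang~\cite[Lemma 2.1]{Wang}.) On a compact connected manifold, suppose that $\mathrm{Ric}-\tau^{-1}\nabla^2F\ge-K$ with $K>0$. Then for $\psi\ge0$,
\[
(P_t\psi(x))^2\le P_t(\psi^2)(y)\exp\Big(\frac{K\operatorname{dist}(x,y)^2}{1-e^{-2Kt}}\Big).
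\]
\item[(S)] (Stein~\cite[Chapter III]{Stein}; see also~\cite[Theorem 1.4.2]{Davies}.) For $1<q<\infty$, a symmetric Markov semigroup extends to a holomorphic family of contractions of $L^q$ in the sector $|\arg z|<\frac\pi2(1-|\frac2q-1|)$.
\end{itemize}

\begin{lem}[Local stationarity]\label{lem:stat}
Assume $N\tau\le1$, and let $\psi_t$ be the density of $\X_t$ under $\Q_{\X_0}$ with respect to $\pi$. For all $\X_0$ and all $t\ge4N$,
\[
\int|\nabla\psi_t|\,\dd\pi\le\frac{Cr^2}\tau\sqrt{\frac Nt}.
\]
\end{lem}

\begin{proof}
If $r=N$, the manifold has two components. We then condition $\pi$ on the component of $\X_0$, which does not change the left-hand side.

The second fundamental form of $\St$ is $-\frac12\X(\boldsymbol U^\top\boldsymbol U'+\boldsymbol U'^\top\boldsymbol U)$, of norm at most $|\boldsymbol U||\boldsymbol U'|$. The Gauss equation gives $\mathrm{Ric}\ge-2Nr$. The Euclidean gradient of $F$ has norm at most $C\sqrt r$, and its Euclidean Hessian has operator norm at most $C$. Hence $\nabla^2F\le C\sqrt r$, and (W) holds with $K=Cr/\tau\ge1$.

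Two points in one component are related by $\X'=e^{\boldsymbol A}\X$, with $\boldsymbol A$ skew-symmetric and $\norm{\boldsymbol A}_{\rm op}<4$. So the squared diameter is at most $16r$. Integrate (W) in $y$ at time $1$. This shows that the kernel of $P_1$ satisfies $\norm{p_1(x,\cdot)}_{L^2(\pi)}^2\le e^\Lambda$ for all $x$, where $\Lambda=Cr^2/\tau\ge2$. By symmetry and the Cauchy--Schwarz inequality, $p_2\le e^\Lambda$. Therefore $f_u=p_u(\X_0,\cdot)$ satisfies $f_u\le e^\Lambda$ for all $u\ge2$.

Take $q=\Lambda/(\Lambda-1)$. Then $\norm{f_2}_q\le\norm{f_2}_\infty^{1/\Lambda}\le e$. The half-angle of the sector in (S) has sine at least $2/\Lambda$. Cauchy's estimate gives, for $u\ge4$,
\[
\norm{\mathcal Lf_u}_1\le\norm{\mathcal LP_{u-2}f_2}_q\le\frac{e\Lambda}{2(u-2)}\le\frac{e\Lambda}u .
\]
By the Cauchy--Schwarz inequality and integration by parts,
\[
\Big(\int|\nabla f_u|\,\dd\pi\Big)^2\le2\int\frac{|\nabla f_u|^2}{1+f_u}\,\dd\pi=-2\int\mathcal Lf_u\,\log(1+f_u)\,\dd\pi\le\frac{2e\Lambda(\Lambda+1)}u .
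\]
Since $\psi_t=f_{t/N}$, the lemma follows.
\end{proof}

\section{Proof of main results}\label{sec4}

\subsection{Existence of an escape}

A \emph{move} is one of the maps $\Phi_u$. We allow $u=\pm d^{p/2}$ for row and column rotations, and $u\in\{\pm d,\pm d^{(p-1)/2}\}$ for meridians. There are at most $6r^2$ moves.

\begin{defn}
A move $\Phi_u$ is an \emph{escape} from $\X$ if it is defined at $\X$, if $\phi_{\X}(u)\ge\phi_{\X}(0)+c_0d^p$, and if between times $0$ and $u$ we have $\phi_{\X}\ge\phi_{\X}(0)-C_0d^p$ and the speed is at most $2d/|u|$.
\end{defn}

\begin{lem}\label{lem:escape}
There are $c_0,d_0\in(0,\frac14)$ and $C_0>0$ such that, if
\[
d\le d_0,\qquad r\le d^{-2.1},\qquad\delta+\nu\le c_0d^{p-2},
\]
then every $\X\notin\cG(\sqrt d)$ has an escape.
\end{lem}

\begin{proof}
We choose $c_0$ and $C_0$ in Step~5, and $d_0$ last. The constants in Steps~1--4 do not depend on these choices. We write $o(1)$ for a quantity that tends to $0$ with $d$, uniformly in everything else. Note that
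\begin{equation}\label{eq:crude}
\delta\sqrt r\le d^{p-3.05}\le d^{0.95}.
\end{equation}

Suppose that $\X\notin\cG(\sqrt d)$ has no escape. Call a pair $(k,l)$ \emph{matched} if $m_{kl}^2\ge1-\sqrt d$. In that case put $s_k=s(m_{kl})\le d^{1/4}$; this bounds the norm of the rest of row $k$ and of the rest of column $l$. Matched pairs lie in distinct rows and columns. Let $I$ and $J$ be the sets of rows and columns that contain no matched pair. Then $|I|=|J|=n\ge1$.

\medskip
\emph{Step 1: There are no intermediate correlations.} Call $(i,j)$ \emph{dominant} if $a_{ij}$ is a largest entry of both its row and its column in $(a_{kl})$. We claim that for each fixed $\zeta>0$ there is $K\ge1$ such that, for small $d$, every dominant pair with $|m_{ij}|\ge\zeta$ satisfies
\begin{equation}\label{eq:dom}
1-m_{ij}^2\le K\big(d^{(p-2)/2}+(\delta\gamma_i)^{2/3}\big).
\end{equation}
Suppose that~\eqref{eq:dom} fails, and follow the meridian of $(i,j)$ for $|u|\le d^{(p-1)/2}$. On this range $t=(1+o(1))m$ and $s(t)=(1+o(1))s(m)$. Dominance gives $D_{ij}\le2a_{ij}s(m)^2$. Hence~\eqref{eq:key} yields
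\[
\phi_{\X}''(u)\ge p\,(p-3-o(1))\,a_{ij}-CK^{-3/2}-CK^{-2}\ge a_{ij}
\]
for large $K$, because $a_{ij}\ge c\zeta^{p-2}$. In one of the two directions the profile is therefore increasing, and it gains at least $a_{ij}d^{p-1}/2\ge d^p$. The product of the speed and the step is at most $2d^{(p-1)/2-(p-2)/4}\le2d$. This move is an escape, which proves the claim.

Matched pairs are dominant for small $d$. By~\eqref{eq:dom} with $\zeta=\frac12$, \eqref{eq:gamma}, and H\"older's inequality,
\begin{equation}\label{eq:sk}
\sum_{k\notin I}s_k^6\le C\Big(rd^3+\delta^2\sum_k\gamma_k^2\Big)\le Crd^3,\qquad\sum_{k\notin I}s_k^2\le Crd .
\end{equation}

Now let $(i,j)$ maximize $a_{ij}$ among the unmatched pairs, and suppose that $|m_{ij}|\ge\zeta>d^{1/4}$. Then $i\in I$ and $j\in J$, so $(i,j)$ is dominant. By~\eqref{eq:gamma}, \eqref{eq:crude}, and~\eqref{eq:dom}, we get $1-m_{ij}^2\le CKd^{0.6}\le\sqrt d$. This contradicts the fact that $(i,j)$ is unmatched. Since $\zeta$ is arbitrary and the weights are comparable,
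\begin{equation}\label{eq:small}
m_{ij}=o(1)\quad\text{for every unmatched pair }(i,j).
\end{equation}

\medskip
\emph{Step 2: The matched pairs decouple from the others.} By Lemma~\ref{lem:curv} and~\eqref{eq:crude}, the profile of a row or column rotation satisfies $|\phi_{\X}''|\le C$. If $|\phi_{\X}'(0)|>(C+1)d^{p/2}$, the uphill move is an escape. So all these derivatives are $O(d^{p/2})$.

Fix $i\in I$ and let $R_i=(\sum_lm_{il}^p)^{1/p}$. By~\eqref{eq:small}, $R_i=o(1)$. For a matched pair $(k,l)$, we compute the derivative along the row rotation of $(i,k)$ and isolate one term:
\begin{equation}\label{eq:first}
G_{kl}m_{il}=O(d^{p/2})-\frac\delta p\sum_{l'}(g_{kl'}m_{il'}-m_{kl'}g_{il'})+\sum_{l'}m_{kl'}G_{il'}-\sum_{l'\ne l}G_{kl'}m_{il'} .
\end{equation}
Here $|G_{kl}|\ge c$. We view each of the four terms on the right as a vector indexed by $k\notin I$. Put $\xi=\sqrt r\,d^{p/2}\le d^{p/2-1.05}$.
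\begin{itemize}
\item The first two terms have $\ell^2$ norm at most $C\xi$, by~\eqref{eq:gamma} and $\delta\le d^{p/2}$.
\item The third has $\ell^2$ norm at most $(\sum_{l'}G_{il'}^2)^{1/2}\le CR_i^{p-1}$.
\item The fourth is the image of $(m_{il'})_{l'}$ under a matrix whose entries are at most $Cd^{1/4}m_{kl'}^2$ in absolute value. The absolute row and column sums of this matrix are $o(1)$. By Schur's test, the term has $\ell^p$ norm $o(R_i)$. Also, its $k$th coordinate is at most $CR_is_k^3$ in absolute value. By~\eqref{eq:sk}, its $\ell^2$ norm is at most $CR_i\sqrt{rd^3}$.
\end{itemize}
We obtain
\begin{equation}\label{eq:leak}
\Big(\sum_{l\notin J}m_{il}^p\Big)^{1/p}\le C\xi+o(R_i),\qquad\Big(\sum_{l\notin J}m_{il}^2\Big)^{1/2}\le C\big(d^{0.95}+R_i^3+R_id^{0.45}\big).
\end{equation}

For $j\in J$ and a matched pair $(k,l)$, the column rotation of $(j,l)$ gives
\[
G_{kl}m_{kj}=O(d^{p/2})-\frac\delta p\big(\langle\bg_l,\x_j\rangle-\langle\bg_j,\x_l\rangle\big)+\sum_{k'}m_{k'l}G_{k'j}-\sum_{k'\ne k}G_{k'l}m_{k'j}.
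\]
The noise term is $O(d^{p/2})$, and the other terms are the transposes of those in~\eqref{eq:first}. So the first bound in~\eqref{eq:leak} also holds for columns.

Define
\[
\rho_i=\sum_{l\in J}w_{il}m_{il}^p\quad(i\in I),\qquad\rho'_j=\sum_{k\in I}w_{kj}m_{kj}^p\quad(j\in J).
\]
Since $p\ge4$ is even, $\xi^p=o(d^{p-2})$. We conclude that
\begin{equation}\label{eq:rho}
\sum_lw_{il}m_{il}^p\le(1+o(1))\rho_i+o(d^{p-2}),\qquad\sum_kw_{kj}m_{kj}^p\le(1+o(1))\rho'_j+o(d^{p-2}).
\end{equation}

\medskip
\emph{Step 3: The noise carried by the matched columns.} We claim that for $i\in I$,
\begin{equation}\label{eq:noise}
\delta\sum_{l\notin J}|m_{il}g_{il}|\le C\delta+o(R_i^p).
\end{equation}
Suppose first that $R_i\ge d^{1/5}$. The left-hand side is at most $\delta\gamma_i\le Cd^{p-3.05}$, and this is $o(d^{p/5})$ because $p\ge4$.

Suppose next that $R_i<d^{1/5}$. By~\eqref{eq:leak}, $(\sum_{l\notin J}m_{il}^2)^{1/2}\le Cd^{0.6}$. If $(k,l)$ is matched, then $\x_l$ is within distance $\sqrt2s_k$ of $\pm\bv_k$, so $|g_{il}|\le C|E(\bv_i,\bv_k,\dots,\bv_k)|+Cs_k$. By~\eqref{eq:coh} and~\eqref{eq:sk},
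\[
\Big(\sum_{l\notin J}g_{il}^2\Big)^{1/2}\le C(1+\sqrt{rd})\le Cd^{-0.55}.
\]
The Cauchy--Schwarz inequality now gives~\eqref{eq:noise}.

\medskip
\emph{Step 4: Choice of a meridian.} Let $(i,j)\in I\times J$ and $|u|\le d$. By~\eqref{eq:small}, both $s(m)$ and $s(t)$ equal $1-o(1)$. Inserting~\eqref{eq:rho} and~\eqref{eq:noise} into~\eqref{eq:key} gives
\[
\frac1p\phi_{\X}''(u)\ge3w_{ij}(m_{ij}+u)^{p-2}-Z_{ij}-C(\delta+\nu)-o(d^{p-2}),
\]
where
\[
Z_{ij}=\frac54(\rho_i+\rho_j')+C\delta\Big(\sum_{l\in J}g_{il}^2\Big)^{1/2}.
\]
Choose a doubly stochastic matrix $(P_{ij})$ on $I\times J$ with $P_{ij}\ge m_{ij}^2$. Then
\[
\sum_{I\times J}P_{ij}(\rho_i+\rho'_j)=2\sum_{I\times J}m_{ij}^2a_{ij}\le2\sum_{I\times J}P_{ij}a_{ij},
\]
and
\[
\sum_{I\times J}P_{ij}\Big(\sum_{l\in J}g_{il}^2\Big)^{1/2}\le\sqrt n\,\Big(\sum_{l\in J}|\bg_l|^2\Big)^{1/2}\le Cn=C\sum_{I\times J}P_{ij}.
\]
Hence some pair satisfies $Z_{ij}\le\frac52a_{ij}+C\delta$. For this pair, write $w=w_{ij}$, $m=m_{ij}$, and $\phi=\phi_{\X}$. If $d_0$ is small in terms of $c_0$, then
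\begin{equation}\label{eq:final}
\frac1p\phi''(u)\ge3w(m+u)^{p-2}-\frac52wm^{p-2}-C_1c_0d^{p-2}\quad\text{for }|u|\le d,
\end{equation}
where $C_1$ does not depend on $c_0$.

\medskip
\emph{Step 5: The escape.} If $|m|$ exceeds a large multiple of $d$, then $3(m+u)^{p-2}\ge\frac52m^{p-2}$ for $|u|\le d$. So in all cases $\phi''\ge-C_2d^{p-2}$ on $[-d,d]$. The speed on this interval is at most $2$.

If $|\phi'(0)|\ge(C_2+1)d^{p-1}$, the profile is increasing along the uphill move of length $d$ and gains at least $d^p$. That move is an escape.

Otherwise $\phi\ge\phi(0)-C_0d^p$ on all of $[-d,d]$, where $C_0=2C_2+1$. As $p-2$ is even and at least $2$,
\[
(m+u)^{p-2}+(m-u)^{p-2}\ge2m^{p-2}+2u^{p-2}.
\]
Thus~\eqref{eq:final} gives
\[
\phi(d)+\phi(-d)-2\phi(0)=\int_0^d(d-u)\big(\phi''(u)+\phi''(-u)\big)\dd u\ge\Big(\frac{6w}{p-1}-pC_1c_0\Big)d^p .
\]
For small $c_0$, the right-hand side is at least $2c_0d^p$. One of the moves $\Phi_{\pm d}$ is then an escape, which is the desired contradiction.
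\end{proof}

\subsection{Recovery of all spikes (up to a permutation)}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:up}}]
Part (a) is Lemma~\ref{lem:escape} with $\nu=0$. For part (b), take $\nu=(N-3)\tau$. Fix a move $\Phi_u$, and let $A$ be the set of points from which it is an escape. For smooth $\psi\ge0$ and $\X\in A$, the bound on the speed gives
\[
\psi(\X)\le\psi(\Phi_u\X)+2d\int_0^1|\nabla\psi|(\Phi_{\omega u}\X)\,\dd\omega .
\]
Integrate this over $A$, and apply Lemma~\ref{lem:cv} together with the two bounds on the profile. Since $2d\le1$,
\[
\int_A\psi\,\dd\pi\le e^{-c_0d^p/\tau}\int\psi\,\dd\pi+e^{C_0d^p/\tau}\int|\nabla\psi|\,\dd\pi .
\]
By Lemma~\ref{lem:escape}, at most $6r^2$ such sets cover the complement of $\cG(\sqrt d)$. Therefore
\[
\int_{\cG(\sqrt d)^{\rm c}}\psi\,\dd\pi\le6r^2\Big(e^{-c_0d^p/\tau}\int\psi\,\dd\pi+e^{C_0d^p/\tau}\int|\nabla\psi|\,\dd\pi\Big).
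\]
We take $\psi=\psi_t$, apply Lemma~\ref{lem:stat}, and enlarge $C_0$.
\end{proof}

\subsection{Slow recovery of the last spike}\label{sub:low}

We return to Gaussian noise. Constants may now also depend on $\alpha$ and $\beta$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:low}}]
Let $d=\kappa M^{-1/(2(p-2))}$, where the constant $\kappa\le\frac14$ is chosen in Step~3. Then
\[
Nd^2=\kappa^2B,\qquad d^p/\tau=\beta\kappa^{p-2}Nd^2.
\]
The function $R(\X)=(\sum_jm_{rj}^p)^{1/p}$ is $1$-Lipschitz. We remove the last spike by setting
\[
f^-=\sum_{i<r}\sum_{j\le r}w_{ij}m_{ij}^p,\qquad F^-=f^-+\delta h,\qquad\pi^-\propto e^{F^-/\tau}\mu .
\]
Note that $0\le F-F^-\le CR^p$. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\{\bv_1,\dots,\bv_{r-1}\}^\perp$.

\medskip
\emph{Step 1: Under $\pi^-$, the matrix $\boldsymbol\Pi\X$ is small.} Let $(P_{ij})\ge(m_{ij}^2)$ be doubly stochastic, and put $f_*=\sum_{i<r}\lambda_i^2$. Birkhoff's theorem and the rearrangement inequality give $\sum_{i<r}\sum_jw_{ij}P_{ij}\le f_*$. Also, $\sum_{i<r}\sum_j(P_{ij}-m_{ij}^2)=|\boldsymbol\Pi\X|^2-1$. Since $m_{ij}^p\le m_{ij}^2$,
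\[
f^-(\X)\le f_*-\lambda_r^2\big(|\boldsymbol\Pi\X|^2-1\big).
\]
The function $f^-$ is $C\sqrt r$-Lipschitz, so $f^-\ge f_*-C$ on the Frobenius ball of radius $r^{-1/2}$ around $[\bv_1,\dots,\bv_r]$. At most $(3r)^{Nr}$ balls of this radius, centered on $\St$, cover $\St$. By homogeneity, each has $\mu$-measure at least $(3r)^{-Nr}$. If $E$ is $\Gamma$-regular, then $|h|\le Cr$, and so
\[
\pi^-\big(|\boldsymbol\Pi\X|^2>\Theta\big)\le\exp\Big(Nr\log(3r)-\frac{\lambda_r^2(\Theta-1)-C-Cr\delta}\tau\Big).
\]
We have $N\tau=\delta/\beta$ and $r\delta\le B$. The right-hand side is therefore at most $e^{-N}$ for $\Theta=C'B\log N$, where $C'$ is a large constant.

\medskip
\emph{Step 2: Under $\pi^-$, the function $R$ is small.} The averaged measure $\mathbb E\pi^-$ is invariant under the orthogonal maps that fix $\bv_1,\dots,\bv_{r-1}$. Under this measure, the pair $(R,|\boldsymbol\Pi\X|)$ thus has the law of $(\norm{\X^\top\bu}_p,|\boldsymbol\Pi\X|)$. Here $\bu$ is an independent uniform unit vector in the range of $\boldsymbol\Pi$, whose dimension is at least $(1-\alpha)N$.

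If $|\boldsymbol\Pi\X|^2\le\Theta$, then
\[
\mathbb E_{\bu}\norm{\X^\top\bu}_p\le\frac C{\sqrt N}\Big(\sum_j|\boldsymbol\Pi\x_j|^p\Big)^{1/p}\le\frac{C\Theta^{1/4}}{\sqrt N}\le\frac\kappa2\sqrt{\frac BN}=\frac d2 ,
\]
provided that $B/\log N$ exceeds a constant depending on $\kappa$. The map $\bu\mapsto\norm{\X^\top\bu}_p$ is $1$-Lipschitz. Concentration on the sphere, Step~1, and Lemma~\ref{lem:reg} give
\[
\mathbb E\pi^-(R\ge d)\le4e^{-c_1Nd^2},
\]
where $c_1\in(0,1)$ does not depend on $\kappa$. By Markov's inequality, $\pi^-(R\ge d)\le e^{-c_1Nd^2/2}\le\frac12$ with $\mathbb P$-probability at least $1-4e^{-c_1Nd^2/2}$.

\medskip
\emph{Step 3: The bottleneck.} On this event, and for small enough $\kappa$,
\[
\frac{\pi(d\le R\le2d)}{\pi(R<d)}\le2\exp\Big(C\beta\kappa^{p-2}Nd^2-\frac{c_1}2Nd^2\Big)\le2e^{-c_1Nd^2/4}=:\eta .
\]
Let $\mathcal T$ be the exit time from $\{R<2d\}$, and let $\tilde P_t$ be the semigroup of the process killed at $\mathcal T$. The function $\chi=\min\{1,(2-R/d)_+\}$ lies in the domain of its Dirichlet form. Since $Nd^2\ge1$,
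\[
\frac1N\int|\nabla\chi|^2\dd\pi\le\eta\norm\chi_2^2,\qquad\norm\chi_1\le(1+\eta)\norm\chi_2^2 .
\]
By the spectral theorem,
\[
(1-\eta t)\norm\chi_2^2\le\langle\chi,\tilde P_t\chi\rangle_\pi\le\norm\chi_1\sup_{\X_0}\Q_{\X_0}(\mathcal T>t).
\]
Taking $t=\eta^{-1/2}$, we find an initial point with $\Q_{\X_0}(\mathcal T>\eta^{-1/2})\ge1-3\sqrt\eta$. Since $\max_j|m_{rj}|\le R$ and $Nd^2=\kappa^2B$, the proposition follows.
\end{proof}

\appendix

\section{Concentration properties of the Gaussian noise}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reg}}]
For fixed unit vectors, $E(\bu_1,\dots,\bu_p)$ is a centered Gaussian variable with variance at most $1/N$. Take a $\frac1{2p}$-net of the unit sphere with at most $(4p+1)^N$ points. By multilinearity, the supremum of $|E|$ is at most twice its maximum over $p$-tuples from the net. It therefore exceeds $\Gamma$ with probability at most $2(4p+1)^{pN}e^{-\Gamma^2N/8}$.

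Now fix $i$. The symmetrizations of the tensors $\bv_i\otimes\bv_k^{\otimes(p-1)}$, $k\le r$, are orthogonal and have norm at most $1$. So the variables $\sqrt NE(\bv_i,\bv_k,\dots,\bv_k)$ are independent centered Gaussians with variance at most $1$. By the exponential Markov inequality, \eqref{eq:coh} fails for this $i$ with probability at most $2^{N/2}e^{-\Gamma^2N/4}$. A union bound over $i$ completes the proof for $\Gamma$ large.
\end{proof}

\end{document}
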